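\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,algorithm,algorithmic}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{examp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\re}{Re}

\title{Fractional Proximal-Correction Algorithm for the Sum of Maximal Monotone Operators with Constant Relative Errors}
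\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a network of agents that seek a zero of the sum of their private maximal monotone operators, using inexact proximal steps. The Proximal-Correction Algorithm of Gong and Zhang admits summable relative errors, and it can diverge under any constant relative error $\delta>0$. We replace its cumulative sums by tempered fractional sums and add a restart rule. For every constant $\delta<1$ and every penalty parameter, the resulting algorithm converges to a solution. It needs no regularity of the operators and no exact point of their graphs. The convergence is linear under a local error bound whose modulus need not be known. Without an error bound, a residual $\varepsilon$ is reached in $O(\varepsilon^{-p})$ iterations for any prescribed $p>\pi/(2\arccos\delta)$. We also prove that no deterministic method has an exponent below $\pi/(2\arccos\delta)$, even for a single agent.
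\end{abstract}

\section{Introduction}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected connected graph whose vertices $1,\dots,N$ are agents. Agent $i$ privately holds a maximal monotone operator $T_i:\mR^n\rightrightarrows\mR^n$ and communicates only with its neighbors. The common task is to
\begin{equation}\label{P}
\text{find}\quad z\in\mR^n\quad\text{with}\quad 0\in\sum_{i=1}^NT_i(z).
\end{equation}
Consensus optimization, convex programs with coupled constraints, and monotone variational inequalities can be put in this form \cite[Section 2]{GZ}.

Gong and Zhang \cite{GZ} solve \eqref{P} by the Proximal-Correction Algorithm, an operator version of P-EXTRA \cite{EXTRA,PGEXTRA}. In the notation of Section 2 it reads
\begin{equation}\label{PC}
Z^{k+1}\approx\prox_{\alpha T}(\tilde WZ^k-S^k),\qquad S^{k+1}=S^k+CZ^{k+1},\qquad S^0=CZ^0 .
\end{equation}
They obtain convergence for every $\alpha>0$ when the proximal steps are exact or have summable absolute errors. Their Theorem 4.4 gives a linear rate if the inverse of a primal-dual operator is Lipschitz continuous at $0$ and
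\begin{equation}\label{B1}
\|Z^{k+1}-\prox_{\alpha T}(\tilde WZ^k-S^k)\|\le\delta_k\|Z^{k+1}-Z^k\|,\qquad\sum_k\delta_k<\infty .
\end{equation}
This is criterion (B) of Rockafellar \cite{Rock}. It forces the agents to solve their subproblems more and more accurately. We ask what can be achieved when $\delta_k$ is a constant $\delta$.

We first recall what is known for exact steps. The optimal residual rate is $O(1/k)$ \cite{Kim,PR}, and Nguyen-Trung, Necoara and Tran-Dinh \cite{NNT} recently attained this order over a network. Yuan and Xiao \cite{YX} proved a linear rate for the related Proximal-Tracking method under strong convexity and calmness. For composite optimization, Guo et al.\ \cite{Guo} allow vanishing errors and obtain a linear rate under metric subregularity.

Summability has been relaxed in three ways. First, Han and He \cite{HH} allow square-summable relative tolerances in the proximal point algorithm. Second, Solodov and Svaiter \cite{SS} allow a constant tolerance by adding a corrective step; see \cite{MS,EY} for complexity bounds and splitting methods of this type. Their step uses an exact point of the graph of the operator, or of an enlargement of it, which \eqref{B1} does not supply. Third, a contractive iteration absorbs a constant relative error that is small compared with its contraction margin. This can be read from the rate formula in \cite{Rock}, and related thresholds for min-max problems are studied in \cite{Vasin}. Such a tolerance depends on the conditioning of the problem.

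We remove summability without any of these restrictions. Put
\begin{equation}\label{gd}
\gamma_\delta=\frac2\pi\arccos\delta,\qquad 0\le\delta<1 .
\end{equation}
Our Fractional Proximal-Correction Algorithm has the following properties.
\begin{enumerate}[\hspace{1em}(1)]
\item With restarts, it converges for every constant $\delta<1$, every $\alpha>0$, and every solvable problem \eqref{P} (Theorem \ref{thm_conv}).
\item It converges linearly under an error bound that is weaker than the hypothesis of \cite{GZ}. Neither $\delta$ nor the parameters depend on the modulus (Theorem \ref{thm_rate}).
\item For any chosen $\gamma<\gamma_\delta$, it reaches residual $\varepsilon$ in $O(\varepsilon^{-1/\gamma}\log(1/\varepsilon))$ iterations (Theorem \ref{thm_rate}). The threshold $\gamma_\delta$ is optimal (Theorem \ref{thm_low}).
\end{enumerate}
To our knowledge these results are new even for $N=1$, that is, for Rockafellar's original criterion. They have two costs. The agents store the history of the current run, and the restart rule needs an upper bound on the diameter of $\mathcal G$.

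Several tools are borrowed. The weights are a tempered form of the classical discrete fractional integral \cite{Lubich}. The stability proof uses a multiplier in the sense of Zames and Falb \cite{ZF} and Willems and Brockett \cite{WB}, with exponential weights as in \cite{BLR}. The lower bound combines a Markov inequality of Szeg\H{o}'s type \cite{Szego} with Nemirovsky's resisting oracle \cite{Nem}.

Section 2 fixes the notation and assumptions. Section 3 constructs the algorithm, and Section 4 analyzes it. Section 5 gives worst-case examples, including the lower bound. Section 6 concludes.

\section{Preliminaries}
\subsection{Notions and Notations}
Local vectors $z_1,\dots,z_N\in\mR^n$ form the rows of a matrix $Z\in\mR^{N\times n}$. Such matrices carry the Frobenius inner product and norm. We write $V\in T(Z)$ if $v_i\in T_i(z_i)$ for all $i$, so that $\prox_{\alpha T}=(I+\alpha T)^{-1}$ acts row by row. The averaging matrix is $J=\1\1^\top/N$, and $\dagger$ denotes the pseudoinverse.

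A map $G$ on a Euclidean space is \emph{firmly nonexpansive} if, with $F=I-G$,
\begin{equation}\label{firm}
\langle G(\xi)-G(\xi'),F(\xi)-F(\xi')\rangle\ge0\quad\text{for all }\xi,\xi'.
\end{equation}
Then $F$ and $G$ are nonexpansive and maximal monotone, and $F^{-1}(0)$ is closed and convex. By Minty's theorem, the everywhere defined firmly nonexpansive maps are exactly the resolvents of maximal monotone operators. These facts can be found in \cite{BC}.

The primal-dual solution set of \eqref{P} and the associated residual are
\[
\cS=\{(Z,V):V\in T(Z),\ Z=JZ,\ JV=0\},\qquad \res(Z,V)=\|Z-JZ\|+\|JV\| .
\]
\begin{defi}\label{def_eb}
The \emph{error bound} holds at $(Z^*,V^*)\in\cS$ if there is $\kappa$ such that $\dist((Z,V),\cS)\le\kappa\res(Z,V)$ for all $(Z,V)$ near $(Z^*,V^*)$ with $V\in T(Z)$.
\end{defi}

\subsection{Examples and Assumptions}
Suppose that agent $i$ is at $z$, needs $\bar x=\prox_{\alpha T_i}(\hat z)$, and produces $x$ instead. Each of the following situations gives $\|x-\bar x\|\le\delta\|x-z\|$ with a constant $\delta<1$.

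\begin{examp}[one inner step]
A local solver started at $z$ returns $y$ with $\|y-\bar x\|\le\delta\|z-\bar x\|$. The agent takes $x=z+(y-z)/(1-\delta^2)$. This point is admissible, because the admissible points form the ball with center $z+(\bar x-z)/(1-\delta^2)$ and radius $\delta\|\bar x-z\|/(1-\delta^2)$.
\end{examp}

\begin{examp}[sparse messages]
Let $p=\bar x-z\ne0$, and let $p_l$ be an entry of largest modulus. The agent takes $x-z=(\|p\|^2/p_l)e_l$, where $e_l$ is the $l$th unit vector. Then $\|x-\bar x\|^2=\|x-z\|^2-\|p\|^2\le(1-1/n)\|x-z\|^2$.
\end{examp}

\begin{examp}[uncoordinated penalties]
At each iteration the agent picks any $\alpha'\in[\alpha,\bar\alpha]$ and computes $x=\prox_{\alpha'T_i}(z+\frac{\alpha'}{\alpha}(\hat z-z))$. Then $x=\prox_{\alpha T_i}(\hat z+(1-\frac{\alpha}{\alpha'})(x-z))$, so one can take $\delta=1-\alpha/\bar\alpha$.
\end{examp}

The following hypotheses are contained in those of \cite{GZ}.
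\begin{ass}\label{ass1}
Every $T_i$ is maximal monotone, and \eqref{P} has a solution.
\end{ass}
\begin{ass}\label{ass2}
The matrices $W,\tilde W\in\mR^{N\times N}$ are symmetric, and their off-diagonal entries vanish outside $\mathcal E$. With $C=\tilde W-W$,
\[
W\1=\tilde W\1=\1,\qquad {\rm null}\,C={\rm span}\{\1\},\qquad \tilde W\succ0,\qquad W\preccurlyeq\tilde W\preccurlyeq(I+W)/2 .
\]
\end{ass}
In particular, $C\succcurlyeq0$, $CC^\dagger=I-J$ and $\tilde W+C\preccurlyeq I$.

\begin{rem}
The linear rate in \cite{GZ} assumes that the inverse of $\Phi(Z,Y)=(\alpha T(Z)+\sqrt CY,-\sqrt CZ)$ is Lipschitz continuous at $0$. This includes uniqueness of the zero, so it must be read with $Y$ restricted to the range of $\sqrt C$. It implies the error bound. Indeed, for $V\in T(Z)$ and $Y=-\alpha(\sqrt C)^\dagger V$ we have $(\alpha JV,-\sqrt CZ)\in\Phi(Z,Y)$. Hence $Z$, $Y$ and $V=JV-\sqrt CY/\alpha$ are within $O(\res(Z,V))$ of their values at the solution. The error bound does not require uniqueness. For instance, it holds whenever all $T_i$ are polyhedral, since polyhedral multifunctions are locally upper Lipschitz \cite{Rob}.
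\end{rem}

\section{Design of Algorithm}
\subsection{Fractional Proximal-Correction Algorithm}
The iterate of \eqref{PC} is its initial value plus the sum of all past steps. Summation shifts the phase of a slow oscillation by almost $\pi/2$. A monotone operator can contribute another $\pi/2$, and a relative error can contribute $\arcsin\delta$. The total then exceeds $\pi$, and the oscillation can grow. A fractional sum of order $\gamma$ contributes only $\gamma\pi/2$, which keeps the total below $\pi$ exactly when $\gamma<\gamma_\delta$. This picture is only motivation; the proof for nonlinear operators is in Section 4.

Fix $\alpha>0$, $\delta\in[0,1)$ and $\gamma\in(0,\gamma_\delta)$, and put
\begin{equation}\label{par}
\beta=\cos\frac{\gamma\pi}2\in(\delta,1),\qquad\lambda=\frac{1-\beta^2}2,\qquad\theta=\frac{\beta+\delta}2 .
\end{equation}
Replace $W$ and $\tilde W$ by $(1-h)I+hW$ and $(1-h)I+h\tilde W$, where $h=1-\delta^2/\theta^2$. This local operation preserves Assumption \ref{ass2}. We keep the same letters, and from now on
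\begin{equation}\label{lazy}
\theta^2\tilde W\succcurlyeq\delta^2I .
\end{equation}
For an integer $m\ge2$, let $\tau=\sqrt{1-1/m}$ and $K=\lceil2m\ln m\rceil$. Define positive weights by
\begin{equation}\label{weights}
c_1=\lambda\tau,\quad c_{j+1}=\tau^2\,\frac{j-1+\gamma}{j}\,c_j,\qquad\text{so that}\quad\sum_{j\ge1}c_jq^j=\frac{\lambda\tau q}{(1-\tau^2q)^\gamma}.
\end{equation}
The state is a pair $\xi=(Z,S)$ in the space
\[
\cH=\{(Z,S)\in\mR^{N\times n}\times\mR^{N\times n}:JS=0\}.
\]

\begin{algorithm}[ht]
\caption{Fractional Proximal-Correction Algorithm (one run)}\label{alg1}
Choose $m\ge2$ and $\xi^0=(Z^0,S^0)\in\cH$, for example with $S^0=0$.
\begin{algorithmic}
\FOR{$k=0,1,\dots,K$, each agent $i$}
\STATE $x_i^k\approx\prox_{\alpha T_i}\big(\sum_j\tilde w_{ij}z_j^k-s_i^k\big)$;
\STATE $z_i^{k+1}=z_i^0+\sum_{t=0}^kc_{k+1-t}\,(x_i^t-z_i^t)$;
\STATE $s_i^{k+1}=s_i^0+\sum_{t=0}^kc_{k+1-t}\sum_j(\tilde w_{ij}-w_{ij})x_j^t$;
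\ENDFOR
\end{algorithmic}
\end{algorithm}

The only requirement on the proximal step is
\begin{equation}\label{B}
\|X^k-\prox_{\alpha T}(\tilde WZ^k-S^k)\|\le\delta\|X^k-Z^k\| .\tag{B}
\end{equation}
It holds if each agent satisfies the same inequality in its own row. The errors may otherwise be adversarial. With weights $c_j\equiv1$ we would have $Z^{k+1}=X^k$, and would recover \eqref{PC} and \eqref{B1} with $\delta_k\equiv\delta$.

Once its neighbors know $z_i^0$, agent $i$ broadcasts only $x_i^k-z_i^k$ in iteration $k$, because the rest follows by linearity. In compact form, Algorithm \ref{alg1} is
\begin{equation}\label{compact}
\xi^k=\xi^0-\sum_{j=1}^kc_ju^{k-j},\qquad u^k=(Z^k-X^k,\,-CX^k)\in\cH .
\end{equation}

\subsection{Restarting the Algorithm}
A single run gives an approximate solution. To obtain a convergent sequence, and a linear rate when one is available, we restart from points that we call anchors.

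Let $\|(Z,S)\|_\infty=\max_i\|(z_i,s_i)\|$. An \emph{attempt} with anchor $\zeta\in\cH$, radius $R$ and target $\varepsilon$ runs Algorithm \ref{alg1} from $\xi^0=\zeta$ for $m=2,4,8,\dots$. After each run the agents look for an index $k\le K$ with
\begin{equation}\label{test}
\|u^k\|_\infty\le\varepsilon\quad\text{and}\quad\|\xi^k-\zeta\|_\infty\le R .
\end{equation}
If there is one, the attempt \emph{succeeds} and returns $\xi^k$ for the least such $k$. If there is none and $m^\gamma\ge R/\varepsilon$, the attempt \emph{fails}. Otherwise it continues with the next $m$.

Each agent tests its own row of \eqref{test} and records one bit per iteration. After a run, the agents repeatedly replace their bit strings by the conjunction with those of their neighbors. All of them know the outcome after $D$ rounds, where $D$ is any bound on the diameter, such as $N-1$.

\begin{algorithm}[ht]
\caption{Restarted Fractional Proximal-Correction Algorithm}\label{alg2}
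Choose $\zeta_0\in\cH$. Set $\ell=0$, $R_0=1$, and $R_l=2^{-l}$ for $l\ge1$.
\begin{algorithmic}
\FOR{stage $j=1,2,\dots$}
\WHILE{the attempt with anchor $\zeta_\ell$, radius $R_\ell$ and target $4^{-j}$ fails}
\STATE if $\ell\ge1$, discard $\zeta_\ell$ and set $\ell\leftarrow\ell-1$; otherwise set $R_0\leftarrow2R_0$;
\ENDWHILE
\STATE let $\xi^{(j)}$ be the returned point, and set $\ell\leftarrow\ell+1$, $\zeta_\ell=\xi^{(j)}$;
\STATE agent $i$ outputs $z_i^{(j)}$ and $v_i^{(j)}=-s_i^{(j)}/\alpha$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
Throughout this section, Assumptions \ref{ass1} and \ref{ass2} and criterion \eqref{B} hold, and the parameters are those of Section 3. We first estimate one run (Theorem \ref{thm_run}). From this we deduce the convergence of Algorithm \ref{alg2} (Theorem \ref{thm_conv}) and its rates (Theorem \ref{thm_rate}).

Give $\cH$ the inner product $\langle Z,\tilde WZ'\rangle+\langle S,C^\dagger S'\rangle$, with norm $|\cdot|$. For $\xi=(Z,S)$ put
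\[
\bar X=\prox_{\alpha T}(\tilde WZ-S),\qquad\bar V=(\tilde WZ-S-\bar X)/\alpha\in T(\bar X),
\]
\[
G(\xi)=(\bar X,\,S+C\bar X),\qquad F(\xi)=\xi-G(\xi)=(Z-\bar X,\,-C\bar X).
\]
Thus $G$ is one exact step of \eqref{PC}. Part (a) below is the usual reading of a primal-dual method as a proximal point method in a suitable metric \cite{HY}. Part (c) justifies calling $|F(\xi)|$ the \emph{residual} of $\xi$.

\begin{lem}\label{lem1}
\begin{enumerate}[(a)]
\item $G$ is firmly nonexpansive on $\cH$.
\item $\Xi:=F^{-1}(0)=\{(Z,-\alpha V):(Z,V)\in\cS\}\neq\emptyset$.
\item $\|Z-\bar X\|+\|S+\alpha\bar V\|+\res(\bar X,\bar V)\le c|F(\xi)|$, where $c$ depends only on $\alpha$, $W$ and $\tilde W$.
\item In Algorithm \ref{alg1}, $|u^k-F(\xi^k)|\le\theta|u^k|$. Hence $|F(\xi^k)|\le2|u^k|$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $\Delta$ denote the difference between the values at two points. Since $\tilde W\Delta Z-\Delta S=\Delta\bar X+\alpha\Delta\bar V$, the left side of \eqref{firm} equals
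\begin{multline*}
\langle\Delta\bar X,\tilde W(\Delta Z-\Delta\bar X)\rangle-\langle\Delta S+C\Delta\bar X,\Delta\bar X\rangle\\
=\alpha\langle\Delta\bar X,\Delta\bar V\rangle+\langle\Delta\bar X,(I-\tilde W-C)\Delta\bar X\rangle\ge0 .
\end{multline*}
(b) The equation $F(\xi)=0$ says that $\bar X=Z=JZ$. When $Z=JZ$, the equality $\bar X=Z$ is equivalent to $-S\in\alpha T(Z)$.

(c) The norms of $Z-\bar X$ and $(I-J)\bar X=C^\dagger C\bar X$ are $O(|F(\xi)|)$. The same is then true of
\[
S+\alpha\bar V=\tilde W(Z-\bar X)-(I-\tilde W)(I-J)\bar X
\]
and of $\alpha J\bar V=J(S+\alpha\bar V)$.

(d) With $E=X^k-\bar X^k$ we have $u^k-F(\xi^k)=-(E,CE)$. By \eqref{B} and \eqref{lazy}, its squared norm is
\[
\langle E,(\tilde W+C)E\rangle\le\|E\|^2\le\delta^2\|X^k-Z^k\|^2\le\theta^2|u^k|^2.\qedhere
\]
\end{proof}

We next work in $\ell^2(\mZ;\cH)$, with norm $\|\cdot\|_2$. The \emph{symbol} of convolution by a summable real sequence $(h_j)$ is the function $\sum_jh_jq^j$ on the circle $|q|=1$. Let $\cL$ and $\cM$ be the convolutions with symbols
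\begin{equation}\label{symbols}
L(q)=\frac{\lambda q}{(1-\tau q)^\gamma},\qquad M(q)=\frac{2\beta}\lambda\,b(q),\qquad\text{where}\quad b(q)=|1-\tau q|^\gamma .
\end{equation}
The kernel of $\cL$ is $(c_j\tau^{-j})_{j\ge1}$. In particular, $\cL$ is causal: its output at index $k$ depends only on earlier entries. Since $1-\tau\ge1/(2m)$,
\begin{equation}\label{norms}
\|\cL\|\le2\lambda m^\gamma,\qquad\|\cM\|\le4\beta/\lambda .
\end{equation}
The multiplier $\cM$ is chosen so that $|ML|$ is constant. The next proposition shows that it also preserves monotonicity.

\begin{propo}\label{prop1}
Let $(p^k)_{k\in\mZ}$ and $(f^k)_{k\in\mZ}$ be sequences in $\cH$ with $\langle p^k-p^l,f^k-f^l\rangle\ge0$ for all $k,l$. If $\hat p=(\tau^{-k}p^k)$ and $\hat f=(\tau^{-k}f^k)$ belong to $\ell^2$, then $\langle\cM\hat p,\hat f\rangle\ge0$.
\end{propo}
\begin{proof}
Write $(1-q)^{\gamma/2}=\sum_{j\ge0}a_jq^j$. Then $a_0=1$. For $j\ge1$ the numbers $a_j$ are negative and $|a_j|$ decreases, and $\sum_{j\ge1}|a_j|=1$. Expand
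\[
b(q)=(1-\tau q)^{\gamma/2}(1-\tau/q)^{\gamma/2}=\sum_{j\in\mZ}b_jq^j .
\]
For $j\ge1$,
\[
b_{-j}=b_j=\tau^j\Big(a_j+\sum_{l\ge1}a_la_{l+j}\tau^{2l}\Big)\le\tau^j|a_j|\Big(-1+\sum_{l\ge1}|a_l|\Big)=0 .
\]
Moreover, $\sum_jb_j\tau^{-j}=(\sum_ia_i)(\sum_la_l\tau^{2l})=0$, with absolute convergence.

The array $B_{kl}=b_{k-l}\tau^{-k-l}$ is therefore symmetric, nonpositive off the diagonal, and has zero row sums. Also, $\sum_l|B_{kl}|$ is a constant multiple of $\tau^{-2k}$, so the sums below converge absolutely. We obtain
\[
\frac{\lambda}{2\beta}\langle\cM\hat p,\hat f\rangle=\sum_{k,l}B_{kl}\langle p^k,f^l\rangle
=-\frac12\sum_{k\ne l}B_{kl}\langle p^k-p^l,f^k-f^l\rangle\ge0.\qedhere
\]
\end{proof}

\begin{propo}\label{prop2}
For all $u,f\in\ell^2(\mZ;\cH)$,
\begin{enumerate}[(a)]
\item $\langle f+\cL f,f\rangle\ge\beta^2\|f\|_2^2$;
\item $-\langle\cM(\cL u+f),f\rangle\le\|u-f\|_2^2-\beta^2\|u\|_2^2$.
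\end{enumerate}
\end{propo}
\begin{proof}
By Parseval's identity, it suffices to prove the corresponding inequalities at each $q$ with $|q|=1$. There $u$ and $f$ are vectors in the complexification of $\cH$.

Since $|1-q|\le|1-\tau q|+1-\tau\le2|1-\tau q|$, we have
\[
|1-q|\le2\min\{1,|1-\tau q|\}\le2b .
\]
The number $\omega=b\,(1-\tau q)^{-\gamma}$ has modulus one, and its argument is at most $\gamma\pi/2$ in absolute value. Thus $\re\omega\ge\beta$ and
\begin{equation}\label{phase}
\re(q\omega)\ge\beta-2b .
\end{equation}
As $L=\lambda q\omega/b$, we get $\re(1+L)\ge1-2\lambda=\beta^2$. This proves (a).

Since $ML=2\beta q\omega$, the right side of (b) minus its left side is
\[
(1-\beta^2)|u|^2-2\re\langle(1-\beta q\omega)u,f\rangle+(1+M)|f|^2 .
\]
This form is nonnegative, because \eqref{phase} and $2\lambda=1-\beta^2$ give
\[
|1-\beta q\omega|^2=1+\beta^2-2\beta\re(q\omega)\le1-\beta^2+4\beta b=(1-\beta^2)(1+M).\qedhere
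\]
\end{proof}

\subsection*{Convergence of Fractional Proximal-Correction Algorithm}
Write $d(\xi)=\dist(\xi,\Xi)$ in the norm $|\cdot|$. For a sequence $y^0,\dots,y^K$ in $\cH$ define
\[
[y]_m=\Big(\sum_{k=0}^K\pi_k|y^k|^2\Big)^{1/2},\qquad\pi_k=\frac{\tau^{2(K-k)}}m .
\]
We have $\tau^K\le e^{-K/(2m)}\le1/m$, so $\sum_k\pi_k=1-\tau^{2K+2}\in[3/4,1]$. The following theorem is the main estimate. It involves no test and no knowledge of the diameter.

\begin{thm}\label{thm_run}
Every run of Algorithm \ref{alg1} satisfies
\begin{equation}\label{main}
[u]_m\le\frac{12\,d(\xi^0)}{\lambda(\beta-\delta)}\,m^{-\gamma},\qquad[\xi-\xi^0]_m\le\frac{27\,d(\xi^0)}{\beta-\delta}.
\end{equation}
For fixed $\xi^0$, the averages $\bar\xi_m=\sum_k\pi_k\xi^k/\sum_k\pi_k$ are bounded, and $d(\bar\xi_m)\to0$ as $m\to\infty$.
\end{thm}
\begin{proof}
Put $d=d(\xi^0)$. We center the run at the equilibrium of the exact recursion and then apply the two propositions.

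\textbf{Step 1: centering.} Let $\sigma=\sum_jc_j=\lambda\tau m^\gamma$, $\xi_*=(I+\sigma F)^{-1}\xi^0$ and $f_*=F(\xi_*)$. The map $I-(I+\sigma F)^{-1}$ is nonexpansive and vanishes on $\Xi$. Therefore
\begin{equation}\label{equil}
\xi^0-\xi_*=\sigma f_*,\qquad\sigma|f_*|\le d,\qquad|f_*|\le\frac{\sqrt2\,d}{\lambda m^\gamma}.
\end{equation}
For the proof only, continue \eqref{compact} with $u^k=F(\xi^k)$ for $k>K$. For $k\ge0$ put $e^k=u^k-F(\xi^k)$ and
\begin{gather*}
\hat\xi^k=\tau^{-k}(\xi^k-\xi_*),\qquad\hat u^k=\tau^{-k}(u^k-f_*),\qquad\hat f^k=\tau^{-k}(F(\xi^k)-f_*),\\
\hat e^k=\tau^{-k}e^k,\qquad g^k=\tau^{-k}\sum_{j>k}c_jf_* .
\end{gather*}
Set these five sequences equal to zero for $k<0$. By \eqref{compact} and \eqref{equil},
\begin{equation}\label{loop}
\hat\xi=g-\cL\hat u,\qquad\hat u=\hat f+\hat e .
\end{equation}
The sequence $\hat e$ is supported in $\{0,\dots,K\}$. By \eqref{weights}, $c_{j+k}\le\tau^{2k}c_j$. Hence $|g^k|\le\tau^kd$ and $\|g\|_2\le d\sqrt m$.

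\textbf{Step 2: square summability.} Let $\hat f_t$ be $\hat f$ with all entries after index $t$ replaced by zero. By \eqref{firm}, $\langle\hat\xi^k-\hat f^k,\hat f^k\rangle\ge0$. Sum this over $k\le t$, and use \eqref{loop}, the causality of $\cL$ and Proposition \ref{prop2}(a):
\[
0\le\langle g-\cL\hat e,\hat f_t\rangle-\langle\hat f_t+\cL\hat f_t,\hat f_t\rangle\le\|g-\cL\hat e\|_2\|\hat f_t\|_2-\beta^2\|\hat f_t\|_2^2 .
\]
Thus $\|\hat f_t\|_2$ is bounded in $t$. It follows that $\hat f$, $\hat u$ and $\hat\xi$ belong to $\ell^2$.

\textbf{Step 3: the effect of the errors.} For $k\ge0$ let $p^k=G(\xi^k)-G(\xi_*)$ and $f^k=F(\xi^k)-f_*$. For $k<0$ let $p^k=f^k=0$, which are the values at the point $\xi_*$. By Lemma \ref{lem1}(a), these sequences satisfy the hypothesis of Proposition \ref{prop1}, and $\hat p=\hat\xi-\hat f$. Using also \eqref{norms} and Proposition \ref{prop2}(b), we get
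\[
0\le\langle\cM(g-\cL\hat u-\hat f),\hat f\rangle\le\frac{4\beta}\lambda\|g\|_2\|\hat f\|_2+\|\hat e\|_2^2-\beta^2\|\hat u\|_2^2 .
\]
Now $\beta\|\hat f\|_2\le\beta\|\hat u\|_2+\|\hat e\|_2$. Factoring the difference of squares yields
\[
\beta\|\hat u\|_2\le\|\hat e\|_2+\frac4\lambda\|g\|_2 .
\]
Multiply by $\tau^K/\sqrt m$ and drop the terms with $k>K$ on the left:
\begin{equation}\label{gain}
\beta[u-f_*]_m\le[e]_m+\frac{4d}{\lambda m}.
\end{equation}

\textbf{Step 4: the two bounds.} Lemma \ref{lem1}(d) gives $[e]_m\le\theta[u]_m$. The numbers $[u]_m$ and $[u-f_*]_m$ differ by at most $|f_*|$. Hence \eqref{gain} and \eqref{equil} imply
\[
(\beta-\theta)\max\{[u]_m,[u-f_*]_m\}\le|f_*|+\frac{4d}{\lambda m}\le\frac{6d}{\lambda m^\gamma}.
\]
Since $\beta-\theta=(\beta-\delta)/2$, the first bound in \eqref{main} follows. By \eqref{loop} and causality,
\[
[\xi-\xi^0]_m\le|\xi^0-\xi_*|+\frac dm+\|\cL\|\,[u-f_*]_m\le\frac{3d}2+\frac{24d}{\beta-\delta},
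\]
which gives the second bound.

\textbf{Step 5: the averages.} They are bounded by \eqref{main}. For every $\eta>0$ there is $c_\eta$ such that
\[
d(\xi)\le\eta+\eta|\xi-\xi^0|^2+c_\eta|F(\xi)|\quad\text{for all }\xi\in\cH .
\]
Indeed, the quadratic term suffices outside a large closed ball. On the compact subset of that ball where $d(\xi)\ge\eta$, the function $|F|$ has a positive minimum. Average this inequality over the run, and use the convexity of $d(\cdot)$, Lemma \ref{lem1}(d) and \eqref{main}. We obtain $\limsup_md(\bar\xi_m)\le c\eta$, with $c$ independent of $\eta$. Let $\eta\to0$.
\end{proof}

\subsection*{Convergence of the Restarted Algorithm}
From here on, constants may depend on $\delta$, $\gamma$, $W$ and $\tilde W$. The norms $|\cdot|$ and $\|\cdot\|_\infty$ are equivalent, with constants independent of $n$.

\begin{lem}\label{lem2}
There is a constant $\Gamma$ with the following property. If $\Gamma d(\zeta)\le R$, then an attempt with anchor $\zeta$, radius $R$ and target $\varepsilon$ succeeds. It does so no later than the first run with $m^\gamma\ge\Gamma d(\zeta)/\varepsilon$.
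\end{lem}
\begin{proof}
Consider a run from $\zeta$, and let $A_1,A_2$ be the right sides in \eqref{main}. If $d(\zeta)=0$, then $u^0=0$, so $k=0$ satisfies \eqref{test}. Otherwise
\[
\sum_k\pi_k\Big(\frac{|u^k|^2}{A_1^2}+\frac{|\xi^k-\zeta|^2}{A_2^2}\Big)\le2<4\sum_k\pi_k .
\]
So some $k$ has both $|u^k|\le2A_1$ and $|\xi^k-\zeta|\le2A_2$. By equivalence of norms, there is a constant $\Gamma$ with $\|u^k\|_\infty\le\Gamma d(\zeta)m^{-\gamma}$ and $\|\xi^k-\zeta\|_\infty\le\Gamma d(\zeta)$. If $\Gamma d(\zeta)\le R$, this index satisfies \eqref{test} as soon as $m^\gamma\ge\Gamma d(\zeta)/\varepsilon$, and the attempt cannot fail earlier.
\end{proof}

\begin{thm}\label{thm_conv}
Let $\alpha>0$, $0\le\delta<1$ and $0<\gamma<\gamma_\delta$. Under Assumptions \ref{ass1} and \ref{ass2} and criterion \eqref{B}, every stage of Algorithm \ref{alg2} terminates. There is a solution $z^\infty$ of \eqref{P} such that, for every agent $i$,
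\[
z_i^{(j)}\to z^\infty,\qquad v_i^{(j)}\to v_i^\infty\in T_i(z^\infty),\qquad\text{and}\quad\sum_{i=1}^Nv_i^\infty=0 .
\]
\end{thm}
\begin{proof}
\textbf{Step 1: the outputs approach $\Xi$.} By Lemma \ref{lem2}, $R_0$ is doubled only when $R_0<\Gamma d(\zeta_0)$. Hence at all times
\[
R_0\le\bar R:=\max\{1,2\Gamma d(\zeta_0)\}.
\]
Every attempt is finite, and every failure either lowers $\ell$ or doubles $R_0$. So each stage terminates.

The current anchors always satisfy $\|\zeta_{l+1}-\zeta_l\|_\infty\le R_l$. Thus $\|\xi^{(j)}-\zeta_0\|_\infty\le\bar R+1$. By \eqref{test} and Lemma \ref{lem1}(d),
\begin{equation}\label{stage}
|F(\xi^{(j)})|=O(4^{-j}).
\end{equation}
Every cluster point of the bounded sequence $\xi^{(j)}$ therefore lies in $\Xi$, and $d(\xi^{(j)})\to0$.

\textbf{Step 2: the anchors settle.} We claim that each position $l$ eventually holds an anchor that is never discarded. This is clear for $l=0$. Suppose that positions $0,\dots,l$ have settled. Whenever position $l+1$ is vacant, the next output fills it. If it were vacated infinitely often, it would receive outputs $\xi^{(j)}$ with arbitrarily large $j$. By Step 1, one of them satisfies $\Gamma d(\xi^{(j)})\le R_{l+1}$. By Lemma \ref{lem2}, no attempt from that anchor can fail, so it is never discarded. This contradiction proves the claim.

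\textbf{Step 3: conclusion.} Once position $l\ge1$ has settled, all later outputs lie within $\sum_{t\ge l}R_t=2^{1-l}$ of $\zeta_l$. So $\xi^{(j)}$ is a Cauchy sequence, and its limit lies in $\Xi$. Lemma \ref{lem1}(b) completes the proof.
\end{proof}

\subsection*{Convergence Rate}
We count all iterations of Algorithm \ref{alg1}, including those in failed attempts.

\begin{thm}\label{thm_rate}
Under the hypotheses of Theorem \ref{thm_conv}, the following hold.
\begin{enumerate}[(a)]
\item Let $0<\varepsilon\le1/2$ and $\rho=(1+d(\zeta_0))/\varepsilon$. After $O(\rho^{1/\gamma}\log\rho)$ iterations, grouped in $O(\log^3\rho)$ runs, the latest output and all later outputs have residual at most $\varepsilon$.
\item Suppose that the error bound holds at the limit $(\1(z^\infty)^\top,V^\infty)$. Then there are $c>0$ and $\mu\in(0,1)$ such that the latest output $\xi^{(j)}$ after $k$ iterations satisfies
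\[
\|z_i^{(j)}-z^\infty\|+\|v_i^{(j)}-v_i^\infty\|\le c\mu^k,\qquad i=1,\dots,N .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(a) In stage $j$ we have $\ell\le j-1$. The radii of the successive attempts are therefore distinct powers of two in $[2^{1-j},\bar R]$. An attempt with radius $R$ uses only values $m\le2(4^jR)^{1/\gamma}$. Its cost is thus $O((4^jR)^{1/\gamma}\log(4^j\bar R))$ iterations, in $O(\log(4^j\bar R))$ runs. By \eqref{stage}, it suffices to complete a stage with $4^j=O(1/\varepsilon)$. Summing first over the radii and then over the stages gives (a).

(b) Let $\xi^\infty=\lim_j\xi^{(j)}$. The pair $(\bar X,\bar V)$ depends continuously on $\xi$, and it equals $(\1(z^\infty)^\top,V^\infty)$ at $\xi^\infty$. By the error bound and Lemma \ref{lem1}(b),(c), we have $d(\xi)=O(|F(\xi)|)$ near $\xi^\infty$. With \eqref{stage}, this gives $\kappa'$ and $j_0$ such that
\[
\Gamma d(\xi^{(j)})\le\kappa'4^{-j}\le2^{-j}\quad\text{for all }j\ge j_0 .
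\]
Stage $j+1$ begins at the anchor $\xi^{(j)}$, with radius at least $2^{-j}$. For $j\ge j_0$, Lemma \ref{lem2} shows that this first attempt succeeds no later than the first run with $m^\gamma\ge4\kappa'$. So the number of iterations per stage is bounded.

No anchor is discarded after stage $j_0$, and hence $\xi^{(j)}$ occupies a position $\ell\ge j-j_0+1$. Therefore $\|\xi^{(j+1)}-\xi^{(j)}\|_\infty\le2^{j_0-j-1}$ and $\|\xi^{(j)}-\xi^\infty\|_\infty\le2^{j_0-j}$. Since $j$ grows at least linearly in $k$, (b) follows.
\end{proof}

\section{Worst-Case Examples}
We now show that the original algorithm had to be changed, and that the exponent $\gamma_\delta$ cannot be improved.

\subsection*{Divergence of the Unmodified Algorithm}
This is the familiar rotation example; compare \cite{SS}. Let $\delta>0$, identify $\mR^2$ with $\mC$, and give every agent the operator $z\mapsto{\rm i}\delta z/\alpha$. The operators are linear, so the error bound holds. Start \eqref{PC} with all rows equal to $z^0\ne0$, and let every agent return $z^{k+1}=(1-{\rm i}\delta)z^k$. Then $S^k=0$, and
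\[
\Big|z^{k+1}-\frac{z^k}{1+{\rm i}\delta}\Big|=\frac{\delta^2|z^k|}{\sqrt{1+\delta^2}}\le\delta|z^{k+1}-z^k| .
\]
So the relative error is at most $\delta$, while $|z^k|=(1+\delta^2)^{k/2}|z^0|\to\infty$.

\subsection*{Optimality of the Exponent}
Take $N=1$ and fix $\alpha$. Then $S=0$ and $F=I-\prox_{\alpha T}$. A \emph{deterministic method} chooses points $z^0=0,z^1,z^2,\dots$. For each $z^t$ it receives an answer $x^t$ with
\[
\|x^t-\prox_{\alpha T}(z^t)\|\le\delta\|x^t-z^t\| .
\]
Each point may be an arbitrary function of the dimension and the earlier answers.

\begin{thm}\label{thm_low}
Let $0\le\delta<1$ and $k\ge0$. For every deterministic method there are a dimension $n$, a maximal monotone operator $T$ on $\mR^n$ with a zero of norm one, and admissible answers such that
\[
\|z^t-\prox_{\alpha T}(z^t)\|\ge\frac{1-\delta}{16}\,(k+1)^{-\gamma_\delta},\qquad t=0,\dots,k .
\]
\end{thm}

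The proof uses the compact set
\[
\Omega=\{\nu\in\mC:|\nu-\tfrac12|\le\tfrac12+\delta|\nu|\}
\]
and the following inequality, which is proved in the Appendix.

\begin{propo}\label{prop3}
If $P$ is a complex polynomial of degree at most $s$, where $s\ge1$, then $|P'(0)|\le16\,s^{\gamma_\delta}\max_\Omega|P|$.
\end{propo}

\begin{proof}[Proof of Theorem \ref{thm_low}]
\textbf{Step 1: a diagonal instance.} Put $\Lambda=16(k+1)^{\gamma_\delta}$. Give the polynomials of degree at most $k+1$ the norm $\max_\Omega|P|$. The dual unit ball is the convex hull of the functionals $P\mapsto\omega P(\nu)$ with $|\omega|=1$ and $\nu\in\Omega$. By Proposition \ref{prop3}, it contains $P\mapsto P'(0)/\Lambda$. Hence there are $\nu_1,\dots,\nu_r\in\Omega$, unimodular numbers $\omega_l$, and a unit vector $y\in\mR^r$ such that
\[
P'(0)=\Lambda\sum_{l=1}^ry_l^2\omega_lP(\nu_l)\quad\text{whenever }\deg P\le k+1 .
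\]
With $B={\rm diag}(\nu_l)$, the Cauchy--Schwarz inequality gives $|P'(0)|\le\Lambda\|P(B)y\|$.

Let $\nu_l'$ be the point of the disc $|\nu-\frac12|\le\frac12$ nearest to $\nu_l$, and let $A={\rm diag}(\nu_l')$. Then $\re\nu_l'\ge|\nu_l'|^2$ and $|\nu_l-\nu_l'|\le\delta|\nu_l|$. Regard $\mC^r$ as $\mR^{2r}$. For all $w$,
\begin{equation}\label{AB}
\langle Aw,w\rangle\ge\|Aw\|^2,\qquad\|(B-A)w\|\le\delta\|Bw\| .
\end{equation}
Let $\cK_t$ be the real span of $By,\dots,B^ty$, with $\cK_0=\{0\}$. If $w\in\cK_t$ and $t\le k$, then $B(w-y)\in\cK_{t+1}$. Moreover, $B(w-y)=P(B)y$ for a polynomial with $\deg P\le k+1$ and $P'(0)=-1$. Therefore
\begin{equation}\label{krylov}
\|A(w-y)\|\ge(1-\delta)\|B(w-y)\|\ge(1-\delta)/\Lambda\quad\text{for all }w\in\cK_k .
\end{equation}

\textbf{Step 2: the answers.} Let $n=2r+k+1$. We construct a linear isometry $U:\mR^{2r}\to\mR^n$ while the method runs. Suppose that $U$ is defined on $\cK_t$ and that $z^t$ has been chosen. Let $w^t\in\cK_t$ be such that $Uw^t$ is the orthogonal projection of $z^t$ onto $U\cK_t$.

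Extend $U$ isometrically to $\cK_{t+1}$, or to all of $\mR^{2r}$ if $t=k$. Do this so that vectors orthogonal to $\cK_t$ are mapped into $\{z^0,\dots,z^t\}^\perp$. The choice of $n$ leaves enough room. Give the answer $x^t=z^t-UB(w^t-y)$. At the end, $U^\top z^t=w^t$ for every $t\le k$.

\textbf{Step 3: the operator.} Define $F(z)=UA(U^\top z-y)$. By the first inequality in \eqref{AB}, $I-F$ is firmly nonexpansive. So $I-F=\prox_{\alpha T}$ for a maximal monotone operator $T$, and the unit vector $Uy$ is a zero of $T$. The second inequality in \eqref{AB} shows that the answers are admissible. Finally, \eqref{krylov} gives the stated bound on $\|F(z^t)\|$.
\end{proof}

\begin{rem}
For $N=1$ and large $m$, take $\gamma=\gamma_\delta-1/\ln m$ in Theorem \ref{thm_run}. Then $\beta-\delta$ is of order $1/\ln m$, and the best residual of the run is $O(d(\xi^0)K^{-\gamma_\delta}\ln^2K)$. The upper and lower bounds thus agree up to a logarithmic factor.

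The lower bound also applies on every network to methods with $\xi^0=0$ and $\xi^k\in{\rm span}\{u^0,\dots,u^{k-1}\}$. It suffices to give all agents the same operator and the same answers. The bound does not apply to methods that also receive exact points of the graph, such as those of \cite{SS}.
\end{rem}

\section{Conclusions}
Replacing the cumulative sums of Proximal-Correction by fractional sums removes the need for summable, or even vanishing, relative errors. Every constant tolerance $\delta<1$ permits convergence for all solvable problems, and linear convergence under an error bound. In the worst case the tolerance determines the residual exponent, which is $\frac2\pi\arccos\delta$. It decreases from the known value $1$ for exact steps to $0$ as $\delta\to1$. Three questions remain open: whether the logarithmic gap can be closed, how little memory suffices, and whether convergence to a single point is possible without network-wide tests.

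\appendix
\section{Proof of Proposition \ref{prop3}}
Write $\gamma=\gamma_\delta$, and assume that $|P|\le1$ on $\Omega$. For $\nu\ne0$, write $1-1/\nu=\cosh(x+{\rm i}y)$ with $x$ real and $|y|\le\pi$. The identities $|\cosh(x+{\rm i}y)\pm1|=\cosh x\pm\cos y$ give
\begin{equation}\label{hyp}
\nu\in\Omega\iff|2-1/\nu|-|1/\nu|\le2\delta\iff\cos y\le\delta\iff|y|\ge\gamma\pi/2 .
\end{equation}
The function $\eta(t)=\log\frac{1+t}{1-t}$ maps the unit disc conformally onto the strip $|{\rm Im}\,\eta|<\pi/2$. Put
\[
\psi(t)=\frac1{1-\cosh(\gamma\eta(t))}.
\]
The only pole of $\psi$ in the disc is a double pole at $0$. The function extends continuously to the unit circle, with $\psi(\pm1)=0$. By \eqref{hyp}, it maps the punctured disc onto $\mC\setminus\Omega$ and the circle into $\Omega$. The maximum principle for $t^{2s}P(\psi(t))$ now gives
\[
|P(\psi(t))|\le|t|^{-2s},\qquad0<|t|<1 .
\]
Suppose that $|\psi(t)|\le(4s)^{-\gamma}$, and let $a=|\re\eta(t)|$. Since $\gamma\le1$, we have $1/|\psi(t)|\le\cosh(\gamma a)\le e^{\gamma a}$. Hence $e^a\ge4s$, and
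\[
|t|=\Big|\frac{e^\eta-1}{e^\eta+1}\Big|\ge\frac{e^a-1}{e^a+1}\ge\frac{4s-1}{4s+1},\qquad|t|^{-2s}\le\exp\frac{4s}{4s-1}<4 .
\]
Thus $|P|\le4$ on the whole disc $|\nu|\le(4s)^{-\gamma}$. Cauchy's estimate gives $|P'(0)|\le4(4s)^\gamma\le16s^\gamma$.\qed

\end{document}
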